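# Sampled GB-PANDAS: Worst-case throughput of power-of-$d$ affinity scheduling on rack hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

Affinity scheduling assigns tasks to servers whose speed depends on the task, as in a data center where a task runs faster near its data. The GB-PANDAS algorithm stabilizes the whole capacity region for any number $N$ of locality levels, but it compares all $M$ servers for every task. Its authors suggested combining it with power-of-$d$ sampling or join-idle-queue. We determine how much capacity must be lost under sampling with limited memory, in the worst case over nested rack hierarchies and loads.

In our model a task has $r$ data replicas and must be served by one of $d$ candidate servers. The candidates are drawn in one step, using the task's type and a memory of $o(M)$ bits that may be rewritten freely between arrivals. For three levels with rates $\alpha_1>\alpha_2>\alpha_3$, the least possible loss is asymptotic to $\frac{r}{ed}\big(1-\max\{\alpha_2/\alpha_1,\alpha_3/\alpha_2\}\big)$ as $d\to\infty$. Over all systems with at most $N\ge3$ levels and speed ratio at most $\kappa\ge2$, it is $\Theta\big(\min\{1,\,rN/d,\,\sqrt{r\ln\kappa/d}\}\big)$ for $d\ge r$. For geometrically decreasing rates and an integer number of probes per level and replica, we find its exact limit as $N\to\infty$. Sampled versions of GB-PANDAS attain these bounds under arbitrary service distributions with finite means. With $M-1$ bits of memory, $rN$ candidates lose nothing.

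**Keywords:** affinity scheduling, data locality, power-of-$d$ choices, capacity region, lower bounds.

## 1 Introduction

In affinity scheduling, moving a task away from a busy server can increase the work that the task requires. A load balancer therefore has to find spare capacity close to the task's data. When it can consider only a few servers per task, it sometimes misses that capacity, and throughput is lost.

Wang et al. [2] and Xie and Lu [3] gave throughput optimal algorithms for two levels of data locality, and Xie, Yekkehkhany and Lu [4] did so for three. Yekkehkhany, Hojjati and Hajiesmaili [1] treated any number of levels with GB-PANDAS, which sends each task to the server of least weighted workload in the entire system. To reduce messaging, they proposed combining it with power-of-$d$ or join-idle-queue. Moaddeli, Nabati Ahmadi and Abhar [5] simulated the first combination for three levels and reported it to be throughput optimal. To our knowledge, the worst-case capacity of such algorithms has not been determined.

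In this work we bound the capacity of every dispatcher that restricts each task to a non-adaptively drawn list of $d$ servers and uses $o(M)$ bits of memory. We also give a sampled GB-PANDAS algorithm that meets the bound. Let $\delta^*$ be the smallest achievable worst-case fraction of capacity lost, and let $D=d/r$ be the number of candidates per replica.

- **Three levels (Theorem 3).** For every rate vector, as $d\to\infty$,
$$\delta^*\sim\frac{1-\max\{\alpha_2/\alpha_1,\ \alpha_3/\alpha_2\}}{eD}.$$
The lower bound holds for all $N\ge3$, so no fixed $d$ gives throughput optimality on all data centers.
- **Many levels (Theorem 4).** Let $D\ge1$. Over rate vectors with at most $N\ge3$ levels and speed ratio at most $\kappa\ge2$, the largest $\delta^*$ is within universal constants of $\min\{1,N/D,\sqrt{\ln\kappa/D}\}$. Thus a small loss $\delta$ requires $\Theta(\min\{N/\delta,\ \ln\kappa/\delta^2\})$ candidates per replica.
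- **Deep hierarchies (Theorem 5).** Suppose the rate falls by a factor $\gamma$ per level, and the budget is $k\in\{1,2,\dots\}$ probes per level and replica, plus an unbounded lower-order term. As $N\to\infty$, the best guaranteed fraction of capacity tends to
$$\Big(\int_0^\infty\prod_{j\ge0}\min\{1,\gamma^j/u\}^k\,du\Big)^{-1}.$$

The algorithm stores one server index for the first result and nothing for the other two.

### 1.1 Applications to Power-of-$d$ and Join-Idle-Queue

The guarantees do not depend on the number or sizes of the racks. For example, with four levels and three replicas, 183 candidates per task guarantee 95% of the capacity region of any data center, however large.

The lower bounds allow unlimited communication before a task arrives. They therefore cover power-of-$d$ with any sampling distribution, sampling with a few remembered servers, and join-idle-queue variants that store $o(M)$ bits. The memory restriction is necessary, because $M-1$ bits and $rN$ candidates give throughput optimality (Proposition 1). The hard instances are large data centers whose group sizes depend on $d$, and a particular data center may lose less.

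Section 2 gives the model and Section 3 the algorithm. Section 4 proves its guarantee, Section 5 proves the bound for all dispatchers, and Section 6 matches the two. Sections 7 and 8 cover related work and open questions. The lemmas are proved in the Appendix.

## 2 System Model

Time is slotted. A *data center* is a set of $M$ servers with $N$ nested partitions into *groups*. The groups of level 1 are single servers, those of level 2 are racks, and so on up to one group of level $N$ containing all servers. Group sizes are arbitrary. We write $G_n(m)$ for the level-$n$ group containing server $m$. The *children* of a group are the groups one level below that it contains.

**Task Type.** A type $L$ is the set of the $r$ servers holding the task's data. Here $r\ge1$ is fixed, and $r=3$ in [1]. The task is *$n$-local* to $m$ if $n$ is the least level for which $G_n(m)$ meets $L$.

**Service Process.** Service is non-preemptive. Service times are independent positive integers and are unknown before service starts. An $n$-local service has distribution $F_n$ with mean $1/\alpha_n$, where $1\ge\alpha_1>\dots>\alpha_N>0$, and we then write $\alpha(L,m)=\alpha_n$. All our bounds hold for every choice of the $F_n$ with these means.

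**Arrival Process.** The numbers of arrivals in successive slots are i.i.d., bounded, and zero with positive probability. Tasks are presented one at a time and have i.i.d. types. Type $L$ arrives at rate $\lambda_L$.

**Dispatcher.** A *$(d,b)$-dispatcher* is a family of distributions $\pi(\cdot\mid L,s)$ on nonempty lists of at most $d$ servers, indexed by a type $L$ and a memory state $s\in\{0,1\}^b$. It may depend on the data center and the service distributions, but not on $\lambda$. Each task draws a list from $\pi(\cdot\mid L,s)$ and must be served by a member of that list.

All other decisions belong to a *controller*, which may know $\lambda$ and the entire past. The controller writes $s$ before each task's type is revealed. It also decides when, and by which listed server, each task is served.

*Remark.* Suppose a router sees $L$ and $s$, adaptively reads at most $q$ further bits about the system, and then picks any server by a randomized rule that does not depend on $\lambda$. Fixing its random seed leaves at most $2^q$ possible destinations. Our lower bounds apply to it with $d=2^q$.

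### 2.1 The Guaranteed Fraction of the Capacity Region

As in [1], the capacity region $\Lambda$ consists of the vectors $\lambda$ that have a nonnegative decomposition $\lambda_L=\sum_m\lambda_{L,m}$ with
$$\sum_L\frac{\lambda_{L,m}}{\alpha(L,m)}<1\qquad\text{for every }m.$$

A dispatcher *supports* $\lambda$ if, for each arrival process with these rates, some controller keeps the number of tasks present at time $t$ of order $o(t)$ in probability. This weak requirement strengthens the lower bounds. Our algorithms give positive recurrence and do not know $\lambda$.

Let $\rho^*(\alpha,d)$ be the supremum of the $\rho\in[0,1]$ with the following property. For some function $b(M)=o(M)$, every data center with rates $\alpha$ has a $(d,b(M))$-dispatcher that supports all of $\rho\Lambda$. We put
$$\delta^*(\alpha,d)=1-\rho^*(\alpha,d),\qquad D=d/r.$$

## 3 The Sampled GB-PANDAS Algorithm

Server $m$ keeps one queue per level. Let $Q_m^n(t)$ count its $n$-local tasks, including any in service. Its workload is $W_m(t)=\sum_nQ_m^n(t)/\alpha_n$.

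The algorithm has one parameter, a *probe schedule*, which is a finite multiset of levels from $\{2,\dots,N\}$.

- **Sampling.** The list of a type-$L$ task contains $L$. For each $i\in L$ and each entry $n$ of the schedule, add a uniformly random server of $G_n(i)$. All draws are independent.
- **Routing.** The task joins a listed server that minimizes $W_m(t)/\alpha(L,m)$. Ties are broken at random.
- **Scheduling.** A free server starts a task from its nonempty queue of lowest level.

The last two rules are those of [1], restricted to the list. A schedule with at most $D-1$ entries defines a $(d,0)$-dispatcher.

A schedule has *profile* $(\beta_1,\dots,\beta_q)$, where all $\beta_j\ge1$, if the following holds. For every level $n\ge2$, the schedule contains a sub-multiset $\{n_1,\dots,n_q\}$ with
$$n_j\ge n\quad\text{and}\quad\alpha_n/\alpha_{n_j}\le\beta_j\qquad(1\le j\le q).$$

### 3.1 Queue Dynamics

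In slot $t$, arrivals are routed using $W(t)$. Free servers then start tasks, and each busy server works for one unit of time.

Let $R_m(t)$ be the residual service time at $m$ at the start of the slot, with $R_m(t)=0$ if $m$ is free. The queue lengths, the levels of the tasks in service, and the residual times form a countable Markov chain $Z(t)$. Every state leads to the empty state, because slots without arrivals have positive probability. We start from the empty state, so the chain is irreducible on the states that it can reach.

## 4 Throughput Guarantee

**Theorem 1.** *Suppose the probe schedule has profile $(\beta_1,\dots,\beta_q)$. Let $U_1,\dots,U_q$ be independent and uniform on $(0,1]$, and suppose that*
$$C=\mathbb E\Big[\min_j\beta_j/U_j\Big]<\infty.$$
*Then, in every data center, $Z(t)$ is positive recurrent for every $\lambda\in C^{-1}\Lambda$.*

**Proof.** For $z\in\mathbb R_+^M$, define
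$$y_L(z)=\mathbb E\Big[\min_{m\in S}\frac{z_m}{\alpha(L,m)}\Big],\qquad T_m(z)=\max_L\alpha(L,m)\,y_L(z),$$
where $S$ is the list of a type-$L$ task. The first lemma reduces stability to an inequality. It also applies when the distribution of the list depends on the current workload vector. In that case $S$ is drawn as if this vector were $z$.

**Lemma 1.** *Under the routing and scheduling rules of Section 3, suppose that $\sum_mT_m(z)\le C\sum_mz_m$ for all $z\ge0$. Then $Z(t)$ is positive recurrent for every $\lambda\in C^{-1}\Lambda$.*

For a group $G$ and $u\in(0,1]$, let $z_G(u)$ be the $\lceil u|G|\rceil$-th largest value of $z$ on $G$. Put $z_m^*(u)=\max_nz_{G_n(m)}(u)$, which is at least $z_m$. The second lemma is a form of the Hardy–Littlewood–Doob maximal inequality.

**Lemma 2.** *For all $z\ge0$ and $u\in(0,1]$, we have $\sum_mz_m^*(u)\le u^{-1}\sum_mz_m$.*

Suppose $L$ is $n$-local to $m$ with $n\ge2$, and choose $i\in L\cap G_n(m)$. Take the entries $n_1,\dots,n_q$ given by the profile. The corresponding probes of $i$ are independent and uniform in the groups $G_{n_j}(i)=G_{n_j}(m)$. Their $z$-values are therefore distributed as $z_{G_{n_j}(m)}(U_j)$, and their service rates are at least $\alpha_n/\beta_j$. Hence
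$$\alpha(L,m)\,y_L(z)\le\mathbb E\Big[\min_j\beta_jz_m^*(U_j)\Big].$$
This also holds for $n=1$, since $m$ is then listed and the left side is at most $z_m$.

Let $\iota$ be the index minimizing $\beta_j/U_j$. It does not depend on $m$, so Lemma 2 gives
$$\sum_mT_m(z)\le\mathbb E\Big[\beta_\iota\sum_mz_m^*(U_\iota)\Big]\le\mathbb E[\beta_\iota/U_\iota]\sum_mz_m=C\sum_mz_m.$$
Lemma 1 completes the proof. ∎

In particular, a profile with $k\ge2$ entries, all equal to $\beta$, gives
$$C=\beta\int_0^1ku^{k-2}\,du=\frac{\beta k}{k-1}.\tag{1}$$
Taking $k$ probes at every level gives $\beta=1$, and so guarantees the fraction $1-1/k$.

**Proposition 1.** *Every data center has an $(rN,M-1)$-dispatcher that supports all of $\Lambda$.*

**Proof.** For each group above level 1, store which child contains a server of least workload. A group with $c$ children needs $\lceil\log_2c\rceil\le c-1$ bits, and these bounds sum to $M-1$. By following the pointers, list a least loaded server of $G_n(i)$ for every $i\in L$ and every $n$. If $L$ is $n$-local to $m$, some listed server has workload at most that of $m$ and rate at least $\alpha_n$. Thus $T_m(z)\le z_m$, and Lemma 1 applies with $C=1$. ∎

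## 5 An Outer Bound for All Dispatchers

The hard loads hide spare capacity at each intermediate level of the hierarchy. With $o(M)$ bits, the dispatcher cannot learn, for most tasks, which level or which replica it should search.

Let $N\ge3$. Choose probabilities $p_2,\dots,p_{N-1}\in[0,1)$ and set $p_1=1$. Choose *prices*
$$1=\zeta_1\ge\zeta_2\ge\dots\ge\zeta_{N-1}>0\quad\text{with }\zeta_n/\alpha_n\text{ nondecreasing in }n.$$
Define
$$\mu_n=p_n\prod_{l=n+1}^{N-1}(1-p_l),\qquad P_l(t)=\prod_{j\le l:\ \zeta_j\le t}(1-p_j),\qquad\bar y=\frac{\zeta_{N-1}}{\alpha_N}.$$
For a real vector $\mathbf k=(k_2,\dots,k_{N-1})\ge0$, using the convention $0^0=1$, let
$$\Phi_n(\mathbf k)=\int_0^{\bar y}\prod_{l=n}^{N-1}P_l(\alpha_ly)^{k_l}\,dy.$$
Each $\Phi_n$ is convex, since its integrand is an exponential of a linear function of $\mathbf k$ or a pointwise limit of such functions. Finally, put
$$\Gamma=\inf_{\mathbf k\ge0,\ \sum_lk_l\le D}\ \frac{\mu_1+\sum_{n=2}^{N-1}\mu_n\alpha_n\Phi_n(\mathbf k)}{\sum_{n=1}^{N-1}\mu_n\zeta_n}.\tag{2}$$

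**Theorem 2.** *For every $\rho>1/\Gamma$ there are $c>0$ and arbitrarily large data centers with rates $\alpha$ for which the following holds. For every $(d,b)$-dispatcher with $b\le cM$, there is $\lambda\in\rho\Lambda$ under which the number of tasks grows linearly almost surely, whatever the controller does. In particular, $\rho^*(\alpha,d)\le1/\Gamma$.*

**Proof.** We use the following certificate of instability.

**Lemma 3.** *Suppose that $z\ge0$ and that, for every memory state $s$,*
$$\sum_L\lambda_L\,\mathbb E_{S\sim\pi(\cdot\mid L,s)}\Big[\min_{m\in S}\frac{z_m}{\alpha(L,m)}\Big]>\sum_mz_m.$$
*Then the number of tasks grows linearly almost surely under every controller.*

*The data center.* Give every group of level $2,\dots,N-1$ exactly $B$ children, where $B>r$ is large. Call the groups of level $N-1$ *blocks*. Take $KB$ blocks, so that $M=KB^{N-1}$. For the analysis, divide the blocks into $K$ *clusters* of $B$ blocks each.

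*Random prices.* Make the following choices independently.

1. For $2\le n\le N-1$, mark each group of level $n-1$ with probability $p_n$.
2. In each group of level $2,\dots,N-1$, choose a uniformly random child as its *source*.
3. In each cluster, choose a uniformly random set of $r-1$ *source blocks*.

The *class* of server $m$ is the largest $n$ for which $G_{n-1}(m)$ is marked, or 1 if there is none. A server has class $n$ with probability $\mu_n$, and its *base price* is then $\zeta_n$.

A server is *hot* if it lies in a source child or a source block, and *ordinary* otherwise. It is hot with probability at most $(N+r)/B$, independently of the marks. Let $z_m=\alpha_1/\alpha_N$ for a hot server, and let $z_m$ be the base price for an ordinary server.

*The load.* Each ordinary server $m$ of class $n$ contributes a stream of tasks of rate $\alpha_n$. The type of such a task consists of a uniformly random server from each source block of $m$'s cluster, together with one further server $i$. If $n=1$, then $i=m$. Otherwise $i$ is uniform in the source of $G_n(m)$.

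These tasks are $n$-local to $m$. Assigning each stream to its own server therefore puts load at most 1 on every server. If $\lambda^0$ is the sum of the streams, then $\rho'\lambda^0\in\rho\Lambda$ whenever $\rho'<\rho$. Fix $\rho'\in(1/\Gamma,\rho)$.

*The value of a list.* Call $z_{m'}/\alpha(L,m')$ the *cost* of server $m'$, and put
$$v(L,S)=\min\Big\{\bar y,\ \min_{m'\in S}\frac{z_{m'}}{\alpha(L,m')}\Big\}.$$
For a task in the stream of $m$, every hot server costs at least $1/\alpha_N\ge\bar y$. An ordinary server outside $m$'s block serves it at rate $\alpha_N$, and so also costs at least $\bar y$. Hence $v(L,S)$ does not depend on the random choices in other clusters.

**Lemma 4.** *Fix a dispatcher, a memory state $s$ and a cluster. Choose $m$ uniformly in the cluster. If $m$ is ordinary, draw $L$ from its stream and $S$ from $\pi(\cdot\mid L,s)$. Then $v(L,S)\ge1/\alpha_1$ when $m$ has class 1. Moreover, there is a single vector $\mathbf k\ge0$ with $\sum_lk_l\le D$ such that, for every $n\ge2$ with $\mu_n>0$,*
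$$\mathbb E\big[v(L,S)\mid m\text{ is ordinary of class }n\big]\ge\Phi_n(\mathbf k)-\frac{d\,\bar y}{B-1}.$$

For cluster $j$, let $Y_j(s)$ be the sum over its streams of the stream's rate times the mean of $v(L,S)$, with the marks and sources held fixed. Put
$$X_j(s)=B^{-(N-1)}\Big(\rho'Y_j(s)-\sum_{m\in\text{cluster }j}z_m\Big).$$
By Lemma 4 and (2),
$$\mathbb EX_j(s)\ge(\rho'\Gamma-1)\sum_n\mu_n\zeta_n-O(1/B).$$
The error is uniform in $K$, $j$, $s$ and the dispatcher. Fix $B$ so that the right side is at least some $\eta>0$.

For fixed $s$, the $X_j(s)$ are independent and bounded in absolute value by $A=\alpha_1/\alpha_N$. Hoeffding's inequality [17] gives
$$\mathbb P\Big(\sum_jX_j(s)\le0\Big)\le e^{-K\eta^2/(2A^2)}.$$
Take $c=\eta^2/(2A^2B^{N-1})$. If $b\le cM$, the sum of these probabilities over the $2^b$ memory states is less than 1. Some choice of marks and sources thus makes $\sum_jX_j(s)>0$ for every $s$. Apply Lemma 3 to $\lambda=\rho'\lambda^0$. ∎

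## 6 Tight Bounds on the Capacity Loss

### 6.1 Three Levels of Data Locality

**Theorem 3.** *Let $N\ge3$ and $\sigma=\max\{\alpha_2/\alpha_1,\alpha_3/\alpha_2\}$. For every $d$,*
$$\delta^*(\alpha,d)\ge\frac{1-\sigma}{eD+4}.$$
*If $N=3$, then $\delta^*(\alpha,d)\sim(1-\sigma)/(eD)$ as $d\to\infty$. This is attained with $\lceil\log_2M\rceil$ bits of memory.*

**Proof.** In Theorem 2, take $\zeta_n=\sigma$ for $n\ge2$. Take $p_2=p=1/(D+1)$, and $p_n=0$ for $n\ge3$. The prices are admissible because $\sigma\ge\alpha_2/\alpha_1$.

Since $\sigma\ge\alpha_3/\alpha_2$, we have $\bar y\ge1/\alpha_2$, and $P_l(\alpha_ly)=1$ for $l\ge3$ and $y<1/\alpha_2$. Integrating over this range gives
$$\alpha_2\Phi_2(\mathbf k)\ge\sigma+(1-\sigma)(1-p)^D\ge\sigma+(1-\sigma)/e.$$
The denominator in (2) is at most 1. Hence $\Gamma\ge1+\frac{1-\sigma}{e(D+1)}$, which implies the lower bound.

For $N=3$, use the schedule with $k$ entries at level 2. Store the index of a least loaded server of the whole system, and add that server to each list.

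**Lemma 5.** *Let $k\ge2$ and $\varepsilon_k=\frac1k(1-\frac1k)^{k-1}$. These lists satisfy the hypothesis of Lemma 1 with $C=1+\varepsilon_k(1-\sigma+1/k)$.*

The lists have size at most $r(k+1)+1$, so we can take $k=\lfloor(d-1)/r\rfloor-1$. Then $\delta^*\le C-1\sim(1-\sigma)/(eD)$. ∎

Combining this choice of parameters in Theorem 2 with Proposition 1 also settles the memory requirement. For fixed rates with $N\ge3$ and fixed $d\ge rN$, throughput optimality needs $\Theta(M)$ bits in the worst case.

### 6.2 An Arbitrary Number of Levels

**Theorem 4.** *Let $N\ge3$, $\kappa\ge2$ and $d\ge r$, and put $w=\min\{1,N/D,\sqrt{\ln\kappa/D}\}$. Then*
$$\frac{w}{2000}\le\sup_\alpha\delta^*(\alpha,d)\le5w.$$
*The supremum is over rate vectors with at most $N$ levels whose largest and smallest rates have ratio at most $\kappa$. The upper bound needs no memory.*

**Proof.** Write $h=\ln\kappa$.

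*Upper bound.* If $D\ge2N$, use $k=\lfloor D/N\rfloor$ probes at every level above 1. By (1), $\delta^*\le1/k\le2N/D$. For $D<2N$ this bound is trivial.

Next suppose $D\ge25h$. Put $k=\lfloor\sqrt{D/h}\rfloor$ and $q=\lfloor(D-1)/k\rfloor$. Then $k\ge\frac56\sqrt{D/h}$ and $q\ge\frac12\sqrt{Dh}$. Divide $[0,h]$ into $q$ equal intervals, and assign each level $n\ge2$ to an interval containing $\ln(\alpha_1/\alpha_n)$. Place $k$ probes at the highest level in each nonempty interval.

This schedule has a profile with $k$ entries equal to $e^{h/q}$. By (1),
$$\delta^*\le h/q+1/k\le5\sqrt{h/D}.$$
For $D<25h$ this bound is again trivial.

*Lower bound.* Set
$$J=\min\{N-2,\lceil\sqrt{hD}\rceil\},\qquad x=\min\Big\{1,\frac JD,\frac h{15J}\Big\},\qquad\theta=x+\frac1{8J},\qquad g=\frac h{J+1}.$$
Since $h\ge\ln2$ and $D\ge1$, we have $J\le2.21\sqrt{hD}$. Also $J/D\ge w/3$. It follows that $x\ge w/34$. Moreover,
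$$\theta\le\frac{h/15+1/8}{J}\le\frac h{4J}\le\frac g2.$$

Apply Theorem 2 to a system with $J+2$ levels, taking
$$\alpha_n=\alpha_1e^{-g(n-1)},\qquad\zeta_n=e^{-\theta(n-1)},\qquad p_n=p=1-e^{-x}\quad(n\ge2).$$
Consider $y<\zeta_{n-1}/\alpha_n$. Because $\theta\le g/2$, we have $y<\bar y$, and $\alpha_ly<\zeta_l$ for all $l>n$. The only factor in $\Phi_n$ that can differ from 1 is therefore the one with $l=n$. Thus
$$\alpha_n\Phi_n(\mathbf k)\ge\zeta_n+(\zeta_{n-1}-\zeta_n)e^{-xk_n}\ge\zeta_n\big(1+\theta e^{-xk_n}\big).$$

The weights in (2) satisfy $\mu_1=e^{-xJ}$ and, for $n\ge2$,
$$\mu_n\zeta_n=p\mu_1e^{-(n-1)/(8J)}\in[e^{-1/8}p\mu_1,\ p\mu_1].$$
By convexity, $\sum_{n=2}^{J+1}e^{-xk_n}\ge Je^{-xD/J}\ge J/e$. Using also $x/2\le p\le x$ and $\theta J\ge(1+xJ)/8$, we obtain
$$\Gamma-1\ge\frac{e^{-9/8}p\,\theta J}{1+pJ}\ge\frac{e^{-9/8}x}{16}\ge\frac x{50}.$$
Hence $\delta^*\ge x/51\ge w/2000$. ∎

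### 6.3 The Exact Limit for Deep Hierarchies

For $\gamma>1$ and an integer $k\ge1$, define
$$I(\gamma,k)=\int_0^\infty\prod_{j\ge0}\min\{1,\gamma^j/u\}^k\,du.$$
The factors with $j=0,1$ already make this integral finite.

**Theorem 5.** *Fix $\gamma>1$ and an integer $k\ge1$. Let $\alpha^{(N)}$ have $N$ levels with $\alpha_n/\alpha_{n+1}=\gamma$. If $d_N/(rN)\to k$ and $d_N-rkN\to\infty$, then*
$$\lim_{N\to\infty}\rho^*(\alpha^{(N)},d_N)=\frac1{I(\gamma,k)}.$$
*Sampled GB-PANDAS attains this limit without memory.*

**Proof.** *Achievability.* Fix an integer $q\ge2$. Use $k$ probes at each of the levels $2,\dots,N-1$ and $kq$ probes at level $N$. This fits the budget for large $N$. The schedule has the profile consisting of $k$ copies of each of $1,\gamma,\dots,\gamma^{q-1}$. Since $\mathbb P(\gamma^j/U>u)=\min\{1,\gamma^j/u\}$, Theorem 1 applies with
$$C=\int_0^\infty\prod_{j=0}^{q-1}\min\{1,\gamma^j/u\}^k\,du.$$
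As $q\to\infty$, this decreases to $I(\gamma,k)$.

*Converse.* Put $g=\ln\gamma$ and $\theta=N^{-1/2}$, with $N$ large enough that $\theta\le g/2$. In Theorem 2, take $\zeta_n=e^{-\theta(n-1)}$, and take $p_n=p=1-e^{-\theta}$ for $n\ge2$. Then $\mu_n\zeta_n=p\mu_1$ for every $n\ge2$. Counting the factors of $P_l$ gives
$$P_l(t)\ge\min\{1,e^{-\theta}\zeta_l/t\}\qquad(0<t<1).\tag{3}$$

Fix $q$, and let $\mathcal N$ be the set of levels $n$ with $2+qg/\theta\le n\le N-1-2q$. Then $|\mathcal N|/N\to1$.

For $n\in\mathcal N$, substitute $y=u\zeta_n/\alpha_n$ in $\Phi_n$ and keep only $u<\gamma^q$. On this range, $y<\zeta_{n+2q}/\alpha_{n+2q}\le\bar y$, and $\alpha_ly<1$ for all $l\ge n$. By (3),
$$P_{n+j}(\alpha_{n+j}y)\ge\min\{1,e^{-\theta(j+1)}\gamma^j/u\}.$$
The right side equals 1 when $j>2q$. Therefore
$$\frac{\alpha_n\Phi_n(\mathbf k)}{\zeta_n}\ge\int_0^{\gamma^q}\prod_{j=0}^{2q}\min\{1,e^{-\theta(j+1)}\gamma^j/u\}^{k_{n+j}}\,du.$$

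This integral is a convex, nonincreasing function of $(k_n,\dots,k_{n+2q})$, and the function is the same for every $n\in\mathcal N$. For each $j$, the average of $k_{n+j}$ over $n\in\mathcal N$ is at most $D/|\mathcal N|$. Jensen's inequality now gives
$$\Gamma\ge\frac{p|\mathcal N|}{1+p(N-2)}\int_0^{\gamma^q}\prod_{j=0}^{2q}\min\{1,e^{-\theta(j+1)}\gamma^j/u\}^{D/|\mathcal N|}\,du.$$
As $N\to\infty$, the prefactor tends to 1, $\theta$ tends to 0, and $D/|\mathcal N|$ tends to $k$. By bounded convergence, $\liminf\Gamma$ is at least the integral defining $I(\gamma,k)$ truncated at $\gamma^q$. Let $q\to\infty$. ∎

The formula connects the two regimes of Theorem 4. As $\gamma\to\infty$, monotone convergence shows that the limiting loss tends to $1/k$. As $\gamma\downarrow1$ with $k$ fixed, it is asymptotic to $\sqrt{\pi\ln\gamma/(2k)}$. To see this, put $u=e^t$ for $t\ge0$. The integrand becomes $\exp\big(t-k\sum_j(t-jg)^+\big)$, and the sum lies between $t^2/(2g)$ and $t^2/(2g)+t$.

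## 7 Related Work

Earlier work on this question is of three kinds.

**1. Affinity scheduling with full information.** Weighted-workload routing is closely related to Stolyar's MinDrift rule [6]. The papers [1–4] develop throughput optimal algorithms for data locality, and Yekkehkhany and Nagi [7] allow unknown service rates. These algorithms may compare all servers. The closest work to ours is [5], which routes among the local servers and a few random others and evaluates the result by simulation. Theorem 3 shows that, for a fixed sample size, the throughput optimality reported there cannot hold for all data centers and loads. Lemma 1 follows the comparison with an ideal load decomposition used in [1, 4].

**2. Dispatching with few samples or little memory.** Power-of-$d$ routing was analyzed in [8, 9], and join-idle-queue was introduced in [10]. Foss and Chernova [11] studied stability when a task can reach only a random subset of the servers. For a single task type and unequal server speeds, Hurtado-Lange and Maguluri [12] characterized when power-of-$d$ is throughput optimal. In that single-type setting, Gamarnik, Tsitsiklis and Zubeldia [13] showed that logarithmic memory suffices for maximal stability. With three locality levels and bounded lists, our results show that linear memory is needed. Our union bound over memory states is in the spirit of the choice–memory tradeoff of Alon, Gurel-Gurevich and Lubetzky [14].

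**3. Sparse flexibility.** Chou et al. [15] and Tsitsiklis and Xu [16] use expander graphs to retain most of the benefit of full flexibility with few links, under bounds on individual demands. In those models all permitted assignments are equally efficient. Here an assignment's efficiency depends on its level, and the guarantee covers a scaled copy of the entire capacity region.

## 8 Conclusion and Future Work

On a rack hierarchy, GB-PANDAS can retain any fixed fraction below 1 of the capacity region with a number of candidates that does not depend on $M$. With three or more levels, no dispatcher with bounded non-adaptive lists and sublinear memory retains all of it on every data center. We found the asymptotic constant of the loss for three levels, its worst-case order for any larger number of levels, and its exact limit for deep geometric hierarchies.

Two questions remain. Our lower bounds do not cover a dispatcher that reads unbounded workload values and uses them to choose further probes for the same task. We also do not know the asymptotic constant for a general fixed rate vector with $N\ge4$.

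## A Appendix

### A.1 Proof of Lemma 1

We use Foster's criterion [19, Theorem 3.3.7]. An irreducible countable chain is positive recurrent if some nonnegative function has finite one-step drift everywhere, and drift at most a negative constant outside a finite set. All expectations below are conditional on the current state.

Since $C\lambda\in\Lambda$, some decomposition of $\lambda$ puts load at most $(1-\eta)/C$ on each server, where $0<\eta<1$. Let $A_m$ be the sum of the mean service times of the tasks routed to $m$ in the current slot. The routing rule gives
$$\mathbb E\langle W,A\rangle=\sum_L\lambda_Ly_L(W)\le\sum_m\sum_L\frac{\lambda_{L,m}}{\alpha(L,m)}T_m(W)\le(1-\eta)\|W\|_1.\tag{4}$$

Let $X_m$ be $R_m$ plus the mean service times of the tasks waiting at $m$. Then $|X_m-W_m|\le R_m+1/\alpha_N$. The increment of $X_m$ over the slot is
$$\Delta_m=A_m+\xi_m-\mathbf 1\{m\text{ works in the slot}\}.$$
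Here $\xi_m$ is the service time, minus its mean, of the task started in the slot, and $\xi_m=0$ if no task starts. We have $\mathbb E\xi_m=0$, and $m$ works whenever $X_m>0$. Arrivals are bounded and the $F_n$ have finite means, so the Euclidean norm $\|\Delta\|$ is uniformly integrable over all states. Let $C_0$ bound its mean.

Choose a positive integer $\tau$ such that
$$(C_0+1)M\max_n\int(t-\tau)^+\,dF_n(t)\le\eta/4,$$
and define
$$V=\|X\|+(C_0+1)\sum_m(R_m-\tau)^+.$$
Newly started services contribute at most $\eta/4$ to the drift of the second term.

If some $R_m>\tau$, the corresponding summand falls by 1. The drift of $V$ is then at most $C_0-(C_0+1)+\eta/4\le-3/4$.

If all $R_m\le\tau$, then (4) gives $\mathbb E\langle X,\Delta\rangle\le-\eta\|X\|_1+O(1)$, uniformly over such states. For $X\ne0$,
$$\|X+\Delta\|-\|X\|\le\frac{\langle X,\Delta\rangle}{\|X\|}+\min\Big\{2\|\Delta\|,\frac{\|\Delta\|^2}{2\|X\|}\Big\}.$$
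By uniform integrability, the mean of the last term tends to 0 uniformly as $\|X\|\to\infty$. For large $\|X\|$, the drift of $\|X\|$ is thus at most $-\eta/2$, and the drift of $V$ is at most $-\eta/4$. Only finitely many states have $\|X\|$ below a given bound, so Foster's criterion applies. ∎

### A.2 Proof of Lemma 2

Fix $t\ge0$. If $z_G(u)>t$, then at least $u|G|$ servers of $G$ have $z_m>t$. The set $\{m:z_m^*(u)>t\}$ is the union of the maximal groups with $z_G(u)>t$. These groups are disjoint because the partitions are nested. Hence
$$|\{m:z_m^*(u)>t\}|\le u^{-1}|\{m:z_m>t\}|.$$
Integrate over $t$. ∎

### A.3 Proof of Lemma 3

Give a task with type $L$ and list $S$ the value $\min_{m\in S}z_m/\alpha(L,m)$. These values are bounded. Let $Y$ be the minimum over $s$ of the left side of the assumed inequality.

The memory is written before the type is revealed. Each task's value therefore has conditional mean at least $Y/\sum_L\lambda_L$ given the past. The strong laws for bounded martingale differences and for the arrival counts show that the value arriving by time $t$ is at least $Yt-o(t)$ almost surely.

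For each $m$ and $n$, the successive $n$-local service times at $m$ form an i.i.d. sequence with mean $1/\alpha_n$. Let $c_m^n(t)\le t$ count those completed by time $t$. The completed services at $m$ have total length at most $t$. By the strong law, $\sum_nc_m^n(t)/\alpha_n\le t+o(t)$ almost surely.

A task served $n$-locally at $m$ has value at most $z_m/\alpha_n$, because $m$ is on its list. The completed value is thus at most $t\sum_mz_m+o(t)$. Since $Y>\sum_mz_m$, the remaining value grows linearly, and so does the number of tasks. ∎

### A.4 Proof of Lemma 4

Say that two servers *meet at level $l$* if their smallest common group has level $l$. As noted before the lemma, only ordinary servers in $m$'s block can cost less than $\bar y$. The only replica in that block is $i$, so a server of the block that meets $i$ at level $l$ has rate $\alpha_l$.

*Class 1.* Here $i=m$, and no group containing $m$ is marked. A server meeting $m$ at level $l\le N-1$ has class at most $l$. Its cost is at least $\zeta_l/\alpha_l\ge1/\alpha_1$. Since also $\bar y\ge1/\alpha_1$, the first claim follows.

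*Symmetry for class $n\ge2$.* Condition on $m$ being ordinary of class $n$. The law of $(m,i,L)$ is invariant under permuting the blocks of the cluster and permuting the children of any group within it. These permutations act transitively on the triples in which $L$ meets $r$ distinct blocks of the cluster, $i\in L$, and $m$ meets $i$ at level $n$. So $(m,i,L)$ is uniform on such triples.

The list depends only on $L$ and the fixed state $s$. This has three consequences:

1. The law of $(i,L,S)$ does not depend on $n$.
2. Given $(L,S)$, the server $i$ is uniform in $L$.
3. Given $(i,L,S)$, the group $G_{n-1}(m)$ is uniform among the $B-1$ children of $G_n(i)$ that do not contain $i$.

For $2\le l\le N-1$, let $\hat k_l$ count the members of $S$ that meet $i$ at level $l$, and put $\mathbf k=\mathbb E\hat{\mathbf k}$. By the first consequence, $\mathbf k$ does not depend on $n$. By the second, and because the replicas lie in distinct blocks, $\sum_lk_l\le d/r=D$. By the third, $S$ intersects $G_{n-1}(m)$ with probability at most $d/(B-1)$.

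*The remaining marks.* Condition further on $m,i,L,S$ and all the sources, and suppose that $S$ misses $G_{n-1}(m)$. The conditioning fixes only the marks of the groups of level at least $n-1$ that contain $m$. Of these, $G_{n-1}(m)$ is marked and the higher ones are not. All other marks remain independent with their original probabilities.

Let $m'\in S$ meet $i$ at level $l\le N-1$. If $l<n$, then $m'$ lies in the source of $G_n(m)$ and is hot. If $l\ge n$, then the groups of level at least $l$ containing $m'$ are unmarked, and none of its lower groups has a fixed mark. Its base price therefore exceeds $t$ with probability $P_l(t)$. Its price $z_{m'}$ is at least its base price.

The event that a base price exceeds a given number is decreasing in the marks. Harris's inequality [18] states that, for independent bits, the intersection of decreasing events has probability at least the product of their probabilities. For $y<\bar y$, the conditional probability that $v(L,S)>y$ is thus at least
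$$\prod_{l=n}^{N-1}P_l(\alpha_ly)^{\hat k_l}.$$
Integrating over $y$ shows that the conditional mean of $v(L,S)$ is at least $\Phi_n(\hat{\mathbf k})$.

Finally, $0\le\Phi_n\le\bar y$, so the event that $S$ intersects $G_{n-1}(m)$ reduces the bound by at most $d\bar y/(B-1)$. Convexity gives $\mathbb E\Phi_n(\hat{\mathbf k})\ge\Phi_n(\mathbf k)$, which proves the lemma. ∎

### A.5 Proof of Lemma 5

Put $a=\alpha_2/\alpha_1$, $c=\alpha_3/\alpha_2$ and $z_0=\min_mz_m$. Fix a rack. Let $f(t)$ be the fraction of its servers with $z_m>t$, and let $\bar z=\int_0^\infty f$ be their mean. The minimum $X$ of $z$ over $k$ independent probes of the rack satisfies $\mathbb P(X>t)=f(t)^k$.

For $m$ in this rack, $\alpha(L,m)y_L(z)$ is at most

- $\mathbb E\min\{z_m,X/a\}=\int_0^{z_m}f(at)^k\,dt$ if $L$ is 1-local to $m$;
- $\mathbb E\min\{X,z_0/c\}=\int_0^{z_0/c}f(t)^k\,dt$ if $L$ is 2-local to $m$;
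- $z_0$ if $L$ is 3-local to $m$.

The third bound is at most the second. Since $f(at)\ge f(t)$,
$$T_m(z)\le\int_0^\infty\Big(\mathbf 1\{t<z_m\}f(at)^k+\mathbf 1\{z_m\le t<z_0/c\}f(t)^k\Big)dt.$$
Let $E$ be the rack average of $T_m(z)-z_m$. Averaging the last inequality gives
$$E\le\int_0^{z_0/c}(1-f(t))f(t)^k\,dt-\int_0^\infty f(t)\big(1-f(at)^k\big)\,dt.\tag{5}$$

We use two elementary facts. First, $(1-f)f^{k-1}\le\varepsilon_k$ for $f\in[0,1]$. Second, since $f$ is nonincreasing, $\int_{uT}^Tf\le(1-u)\bar z$ for all $T\ge0$ and $u\in[0,1]$.

Because $f=1$ on $[0,z_0)$, dropping the second integral in (5) gives
$$E\le\varepsilon_k\int_{z_0}^{z_0/c}f\le\varepsilon_k(1-c)\bar z.\tag{6}$$

For a second bound, extend the first integral in (5) to infinity and combine the two integrands. Let $t_0=\inf\{t\ge0:1-f(t)^k\ge\varepsilon_k\}$.

- For $t<t_0$, the inequality $k(1-f)f^{k-1}\le1-f^k$ bounds the integrand by $\varepsilon_kf(t)/k$.
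- For $t_0\le t\le t_0/a$, the integrand is at most $\varepsilon_kf(t)$.
- For $t>t_0/a$, we have $1-f(at)^k\ge\varepsilon_k$, so the integrand is nonpositive.

Therefore
$$E\le\varepsilon_k(1/k+1-a)\bar z.\tag{7}$$
Since $\sigma=\max\{a,c\}$, inequalities (6) and (7) give $E\le\varepsilon_k(1-\sigma+1/k)\bar z$. Multiply by the size of the rack and sum over all racks. ∎
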